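# Dimension-free bounds on the minimal bit rate for the remote state estimation of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controllable linear system $\dot x=Ax+Bu$ whose unknown input ranges over a zonotope. We ask for the least rate $R^*$ at which a remote estimator can keep its error in a given symmetric convex body at all times. The transmission period is free, packets may vary in length, and the rate is the worst-case time average. Replace the $i$-th input by white noise of intensity $1/r_i$, and let $\Gamma$ be the infimum over $r$ of $\sum_i r_i$ plus the rate at which the resulting diffusion escapes from the body. We prove that
$$(\Gamma+14\operatorname{tr}A)/20\le R^*\le 600\,\Gamma .$$
This determines $R^*$ up to absolute constants, in every dimension, whenever $\operatorname{tr}A\ge0$. It does so for every $A$ once the error tolerance is small enough. For hypercube tolerances, we also bound $R^*$ from both sides by a semidefinite program, with a square-root-logarithmic loss in accuracy. The quantizer behind the upper bound is deterministic, but we do not show that it can be computed efficiently.

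## I. Introduction

In a networked control system, the device that needs the state of a plant often learns about it only through a digital channel. When the plant is driven by inputs that the receiver cannot see, the set of possible states spreads between transmissions, and each packet has to shrink it again. A designer who must guarantee an error bound therefore needs to know how many bits per second that bound costs.

For mere boundedness of the error, the answer is classical. Dynamic quantization [2] succeeds at any rate above the sum of the real parts of the unstable eigenvalues, and no lower rate suffices [3]–[5]. Li and Chong [1] treat continuous-time plants with bounded unknown inputs. They propagate the quantization region as a zonotope, enclose it in a box and divide the box uniformly. They obtain a spectral condition for boundedness and leave analytical error bounds for future work. A recent reachable-set design for stabilization is given in [6].

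Less is known when the accuracy is prescribed. The lower bounds in [5] and [7] rest on the Brunn–Minkowski inequality. They can be tight in special cases, but they depend on the disturbance set only through its volume. Entropy bounds for inputs of bounded variation appear in [8]. The recent $H_\infty$ trade-off in [9] is asymptotically tight for scalar plants without disturbances. For Gauss–Markov sources with mean-square error, a semidefinite program gives a lower bound [10]. We know of no earlier characterization of the worst-case rate of general vector plants up to a factor independent of the plant.

In this paper, we compare the worst-case problem with the escape of a diffusion from the tolerance set. The closest precedent is the theorem of Kuelbs and Li [11], which links Gaussian small ball probabilities to covering numbers; see [12] for recent work. Their theorem assumes regular variation, and its coverings may use the entire future of a trajectory. Here the covering is causal and the constants are uniform over all plants. Escape rates have also been used to bound the invariance entropy of deterministic systems from below [13].

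For controllable plants, and for variable-length packets with a freely chosen period, we obtain the following.

1. A deterministic dynamic quantization scheme that never overflows and whose rate is at most a constant multiple of $\Gamma$.
2. A lower bound for all schemes. It matches up to a constant whenever the minimal rate is at least $-\operatorname{tr}A$.
3. Semidefinite bounds for hypercube tolerances, and an isoperimetric formula, up to constants, when $A=0$.
4. A family of plants on which quantizing every coordinate at every transmission, as in [1], loses a factor of order at least $\sqrt n$.

Section II collects preliminaries, and Section III states the problem and the main theorem. Sections IV and V prove the upper and lower bounds. Section VI evaluates the bounds and compares them with [1], and Section VII concludes.

## II. Preliminaries

### A. Notations

- $|\cdot|$ is the infinity norm or its induced matrix norm, and $|\cdot|_2$ is the Euclidean norm.
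- $\mathcal B_\epsilon:=[-\epsilon,\epsilon]^n$, and $\oplus$ is the Minkowski sum.
- $\mathbb P$ and $\mathbb E$ denote probability and expectation.
- Rates are in nats per unit time. One bit is $\ln2$ nats.

### B. Zonotopes and terminal reachable sets

A matrix $B=(b_1,\dots,b_p)$ generates the zonotope $B[-1,1]^p$. For $\dot x=Ax+Bu$ with $|u|\le1$, the terminal reachable set from $\mathcal S$ after time $s$ is
$$\mathcal R_s(\mathcal S)=e^{As}\mathcal S\oplus\Big\{\int_0^se^{A(s-t)}Bu(t)\,dt:\ |u|\le1\Big\}.$$

Write $\partial_i:=b_i^\top\nabla$, and let $\Psi$ be the set of smooth compactly supported functions $\psi:\mathbb R^n\to[-1,1]$. The *variation* of a finite measure $\nu$ along $b_i$ is
$$V_i(\nu):=\sup_{\psi\in\Psi}\int\partial_i\psi\,d\nu .$$
It is convex, positively homogeneous and translation invariant. It equals $\int|\partial_if|$ when $\nu$ has a $C^1$ density $f$. Directional variation has recently been used for vector balancing [14].

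### C. Gaussian inequalities

Let $Z$ be a centered Gaussian vector, and let $\mathcal C,\mathcal C'$ be closed symmetric convex sets.

- **(G1)** (Anderson [15]) $\mathbb P(Z+a\in\mathcal C)\le\mathbb P(Z\in\mathcal C)$ for every $a$.
- **(G2)** (Royen [16]) $\mathbb P(Z\in\mathcal C\cap\mathcal C')\ge\mathbb P(Z\in\mathcal C)\,\mathbb P(Z\in\mathcal C')$.
- **(G3)** (Borell [17]) Let $\zeta,\eta$ be independent standard Gaussian vectors, let $F\ge0$ be bounded and measurable, and put $a(\zeta):=\mathbb E_\eta F(\rho\zeta+\sqrt{1-\rho^2}\,\eta)$. If $q'<0<q<1$ and $0\le\rho\le\sqrt{(1-q)/(1-q')}$, then $(\mathbb Ea^{q'})^{1/q'}\ge(\mathbb EF(\zeta)^q)^{1/q}$.

Properties (G1) and (G2) extend to pointwise constraints on continuous Gaussian paths by using finitely many times and passing to the limit.

## III. Problem setup and approach

### A. Setup and plant

The plant is
$$\dot x=Ax+Bu,\qquad x(0)\in\mathcal X,\qquad |u(t)|\le1,\tag{1}$$
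where $x\in\mathbb R^n$, the input $u$ is measurable, and the $p$ columns of $B$ are nonzero. The reconstruction error must stay in a tolerance set $\mathcal K$.

**Assumption 1.** The pair $(A,B)$ is controllable. The sets $\mathcal X$ and $\mathcal K$ are compact with nonempty interior, and $\mathcal K=-\mathcal K$ is convex.

The signal quantized in [1] is the state of a local observer, whose forcing is treated there as an unknown element of a zonotope. Equation (1) is that model with a constant zonotope.

### B. Transmission times and the dynamic quantization scheme

A *scheme* chooses a period $T>0$. At $t_k=kT$, the encoder sends a binary word $m_k$, which may depend on the whole trajectory up to $t_k$. Given the earlier words, the possible values of $m_k$ must form a prefix-free set.

For $t\in[t_k,t_{k+1})$, the reconstructed state $x_r^m(t)$ is a measurable function of $t$ and of the *history* $m=(m_0,\dots,m_k)$. The scheme has *accuracy* $\mathcal K$ and *rate* $R$ if there is a constant $c$ such that every solution of (1) satisfies
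$$x(t)-x_r^m(t)\in\mathcal K\quad(t\ge0),\qquad \ln2\sum_{j=0}^k\operatorname{length}(m_j)\le Rt_k+c\quad(k\ge0).$$

Let $R^*(\mathcal K)$ be the infimum of these rates. It is finite, since a uniform quantizer with a short period and enough levels reaches any accuracy. By the prefix condition, the set $\mathcal M_k$ of histories that occur at $t_k$ satisfies
$$\#\mathcal M_k\le e^{Rt_k+c}.\tag{2}$$
Our lower bounds use the rate only through (2).

### C. The escape rate

For $r\in(0,\infty)^p$ and independent standard Brownian motions $W_i$, let
$$dY=AY\,dt+\sum_{i=1}^pr_i^{-1/2}b_i\,dW_i,\qquad Y(0)=0.\tag{3}$$
Put $\pi_r(t,\mathcal K):=\mathbb P(Y(s)\in\mathcal K\text{ for all }s\le t)$.

**Lemma 1.** The escape rate $\lambda(r,\mathcal K):=-\lim_{t\to\infty}t^{-1}\ln\pi_r(t,\mathcal K)$ exists in $[0,\infty]$. For all $t,a>0$,
$$\pi_r(t,\mathcal K)\ge e^{-\lambda(r,\mathcal K)t},\qquad\lambda(a^2r,\mathcal K)=\lambda(r,a\mathcal K).$$

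*Proof.* The Markov property and (G1) give $\pi_r(t+s,\mathcal K)\le\pi_r(t,\mathcal K)\pi_r(s,\mathcal K)$. Fekete's lemma then gives the limit and the inequality. Replacing $r$ by $a^2r$ divides $Y$ by $a$. ∎

### D. Objective and approach

Our objective is to compare $R^*(\mathcal K)$ with
$$\Gamma(\mathcal K):=\inf_{r\in(0,\infty)^p}\Big\{\lambda(r,\mathcal K)+\sum_{i=1}^pr_i\Big\}.$$

**Theorem 1.** Under Assumption 1,
$$\frac{\Gamma(\mathcal K)+14\operatorname{tr}A}{20}\ \le\ R^*(\mathcal K)\ \le\ 600\,\Gamma(\mathcal K).\tag{4}$$
In particular, $\Gamma(\mathcal K)/34\le R^*(\mathcal K)\le600\,\Gamma(\mathcal K)$ whenever $R^*(\mathcal K)\ge-\operatorname{tr}A$.

The last condition holds for every $\mathcal K$ if $\operatorname{tr}A\ge0$. Section VI shows that it holds for every $A$ when $\mathcal K$ is small enough.

**Remark 1.** The trace term cannot be deleted. For $\dot x=-x+u$ and $\mathcal X=\mathcal K=[-1,1]$, no communication is needed. Yet $\lambda(r,\mathcal K)$ is positive and nonincreasing in $r$ by Lemma 1, so $\Gamma(\mathcal K)>0$.

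**Remark 2.** Lemma 1 gives $\Gamma(\mathcal K/2)\le4\Gamma(\mathcal K)$. Thus, when $R^*(\mathcal K)\ge-\operatorname{tr}A$, halving the error multiplies the minimal rate by at most an absolute constant, however large $n$ is.

For the upper bound, we first quantize a Gaussian source. We then disguise the true trajectory as a sample of that source and let the encoder send a likely index. For the lower bound, we let the input act as a feedback that expands the volume of the quantization cells. A minimax argument produces a random trajectory whose conditional laws have small variation, and we compare the sum of three such trajectories with (3).

## IV. Dynamic quantization using the escape rate

Fix $r$ with $\lambda:=\lambda(r,\mathcal K)<\infty$, and set
$$\sigma:=\sum_ir_i,\qquad T:=\frac1{\lambda+\sigma},\qquad\Lambda:=e^{AT},\qquad\kappa:=2\lambda T.$$
Let $G$ be the symmetric square root of the covariance of $Y(T)$. It is invertible by controllability. With $x_k:=x(t_k)$ and $x_{-1}:=0$, define $h_k$ by
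$$x_k=\Lambda x_{k-1}+Gh_k .$$
The quantization cells will be translates of a multiple of
$$\mathcal S:=\{z:\ e^{As}z\in2\mathcal K\text{ for all }s\in[0,T]\}.$$
Write $\mathsf P\phi(z):=\mathbb E\phi(\Lambda z+G\zeta)$, where $\zeta$ is standard Gaussian. The next lemma is proved in Appendix A.

**Lemma 2.** Under Assumption 1, the following hold.

(a) $|h_k|_2^2\le\sigma T$ for $k\ge1$, and $\mathcal R_s(\{0\})\subseteq2.2\,\mathcal K$ for $s\le T$.

(b) There is a Borel function $\phi:\mathbb R^n\to[0,1]$ that vanishes outside $\mathcal S$ and satisfies $\phi(0)=1$ and $\phi\le e^\kappa\mathsf P\phi$.

### A. Quantizing a Gaussian source

Let $\rho:=1/\sqrt{14}$ and $\bar\rho:=\sqrt{1-\rho^2}$. Consider the source
$$\xi_k=\Lambda\xi_{k-1}+\rho G\zeta_k,\qquad\xi_{-1}=0,$$
with independent standard Gaussian $\zeta_k$. A *codebook* is a family of vectors $\eta_{k,j}\in\mathbb R^n$, $k\ge0$, $j\ge1$. Indices $J_k$ are decoded into centroids by
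$$z_k=\Lambda z_{k-1}-\bar\rho\,G\eta_{k,J_k},\qquad z_{-1}=0.\tag{5}$$
Put $d_k:=\xi_k-z_k$ and
$$f_{k,j}:=\phi\big(\Lambda d_{k-1}+G(\rho\zeta_k+\bar\rho\,\eta_{k,j})\big)^2 .$$
We choose $J_k$ to be the least maximizer of $f_{k,j}/j$. This rule is modeled on the Poisson functional representation of Li and El Gamal [18].

**Lemma 3.** There are a deterministic codebook and a constant $c_1$ with the following properties. Almost surely, every $J_k$ is defined and $d_k\in\mathcal S$. For all $N$ and all $j_0,\dots,j_{N-1}$,
$$\mathbb P(J_k=j_k\text{ for }k<N)\le c_1\big(2000e^{12\kappa}\big)^N\prod_{k<N}j_k^{-6}.\tag{6}$$

*Proof.* Draw the $\eta_{k,j}$ as independent standard Gaussian vectors. Condition on the steps before $k$, and suppose that $\phi(d_{k-1})>0$, which is true for $k=0$. Let $a_k$ be the mean of $f_{k,1}$ given also $\zeta_k$. By (G3) with $q=1/2$ and $q'=-6$, and by Lemma 2(b),
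$$\mathbb Ea_k^{-6}\le\big(\mathsf P\phi(d_{k-1})\big)^{-12}\le e^{12\kappa}\phi(d_{k-1})^{-12}.$$
In particular $a_k>0$, so almost surely some $f_{k,j}$ is positive. Since $f_{k,j}\le1$, the maximizer $J_k$ exists, and $\phi(d_k)^2=f_{k,J_k}>0$. This continues the induction and shows that $d_k\in\mathcal S$.

Let $D_k:=a_kJ_k/f_{k,J_k}$. Given $\zeta_k$, the $f_{k,j}$ are independent and identically distributed. Hence, for $v>0$,
$$\mathbb P(D_k>v)=\prod_{j\ge1}\mathbb P(vf_{k,j}/a_k<j)\le\exp\big(-\mathbb E\lfloor vf_{k,1}/a_k\rfloor\big)\le e^{1-v}.$$
The conditional sixth moment of $D_k$ is therefore at most $\int_0^\infty(1+v)^6e^{-v}dv=1957$.

We have $J_k=D_k\phi(d_k)^2/a_k$ and $\phi(d_{N-1})\le1=\phi(d_{-1})$. Thus
$$\prod_{k<N}J_k\le\prod_{k<N}\frac{D_k\,\phi(d_{k-1})^2}{a_k}.$$
Successive conditioning gives $\mathbb E\prod_{k<N}J_k^6\le(1957e^{12\kappa})^N$. Consequently
$$\sum_{N\ge1}(2000e^{12\kappa})^{-N}\prod_{k<N}J_k^6$$
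has finite mean. By Fubini's theorem, we can fix a codebook for which its conditional mean $c_1$ is finite and the almost sure statements hold. Markov's inequality gives (6). ∎

With this codebook fixed, $J_k$ is a function of $\zeta_0,\dots,\zeta_k$.

### B. Encoder and reconstructor

Define an auxiliary Markov chain, a Doob transform, by
$$v_k=\Lambda v_{k-1}+G\zeta_k',\qquad v_{-1}=0.$$
Given the past, $\zeta_k'$ has density $\phi(\Lambda v_{k-1}+G\,\cdot)/\mathsf P\phi(v_{k-1})$ with respect to the standard Gaussian law. By Lemma 2(b), the chain is well defined and $v_k\in\mathcal S$ almost surely. The density of $(\zeta_k')_{k<N}$ with respect to the Gaussian law is
$$\prod_{k<N}\frac{\phi(v_k)}{\mathsf P\phi(v_{k-1})}\le e^{\kappa N}\phi(v_{N-1})\le e^{\kappa N}.$$

For a given trajectory of (1), let $\mathbb Q$ be the law of the sequence $\zeta_k:=\zeta_k'+h_k/\rho$. Under $\mathbb Q$,
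$$\xi_k=x_k+\rho v_k.\tag{7}$$
A standard Gaussian law shifted by $a$ has a density with $L^2$ norm $e^{|a|_2^2/2}$. The Cauchy–Schwarz inequality therefore gives, for any event $E$ determined by $(\zeta_k)_{k<N}$,
$$\mathbb Q(E)\le\exp\Big(\kappa N+7\sum_{k<N}|h_k|_2^2\Big)\,\mathbb P(E)^{1/2}.\tag{8}$$

Having sent $j_0,\dots,j_{k-1}$, the encoder selects the least $j_k\ge1$ such that
$$\mathbb Q\big(J_k=j_k\ \big|\ J_l=j_l\text{ for }l<k\big)\ge\frac1{j_k(j_k+1)}.\tag{9}$$
Such an index exists because both sides sum to one over $j_k$. The left side depends on the trajectory only through $x_0,\dots,x_k$, so the encoder is causal and deterministic.

The index is sent in the Elias gamma code, which is prefix-free and uses $2\lfloor\log_2j_k\rfloor+1$ bits. The reconstructor runs (5) with the indices $j_k$ and outputs $x_r(t_k+s):=e^{As}z_k$ for $0\le s<T$.

**Theorem 2.** Under Assumption 1, this scheme has accuracy $5\mathcal K$ and rate $38\lambda+24\sigma$.

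*Proof.* Let $E:=\{J_k=j_k\text{ for }k<N\}$ and $\Pi:=\prod_{k<N}j_k$. By (9),
$$\mathbb Q(E)\ge2^{-N}\Pi^{-2}>0.$$
By (8), events of $\mathbb P$-probability zero on this horizon also have $\mathbb Q$-probability zero. Hence $E$ contains an outcome with $d_k,v_k\in\mathcal S$ for all $k<N$. For that outcome, (7) gives
$$x_k-z_k=d_k-\rho v_k\in(1+\rho)\mathcal S.$$
The left side is the same for all outcomes in $E$, so no overflow occurs. By Lemma 2(a), for $0\le s<T$,
$$x(t_k+s)-x_r(t_k+s)\in\big(2(1+\rho)+2.2\big)\mathcal K\subseteq5\mathcal K .$$

For the rate, (6) and (8) give
$$2^{-N}\Pi^{-2}\le c_1^{1/2}\,2000^{N/2}\exp\Big(7\kappa N+7\sum_{k<N}|h_k|_2^2\Big)\Pi^{-3}.$$
Since $h_0$ is bounded on $\mathcal X$, it follows that
$$\ln\Pi\le N(4.5+14\lambda T+7\sigma T)+c_2,$$
where $c_2$ does not depend on the trajectory. The first $N$ packets contain at most $2\ln\Pi+N\ln2$ nats. Using $(\lambda+\sigma)T=1$, this is at most $NT(38\lambda+24\sigma)+2c_2$. ∎

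Apply Theorem 2 to $\mathcal K/5$ and $25r$. By Lemma 1,
$$R^*(\mathcal K)\le38\lambda(r,\mathcal K)+600\sum_ir_i,$$
which proves the upper bound in (4).

## V. A lower bound using reachable sets

Fix any scheme with accuracy $\mathcal K$ and rate $R$. For $m\in\mathcal M_k$, let the cell $\mathcal S_m$ be the closure of the set of states $x(t_k)$ of trajectories that generate $m$. The cells of $\mathcal M_0$ cover $\mathcal X$. Any input can be continued arbitrarily, so
$$\mathcal R_T(\mathcal S_m)\subseteq\bigcup_{m'\in\mathcal M_{k+1}\text{ extending }m}\mathcal S_{m'},\qquad\mathcal R_s(\mathcal S_m)\subseteq x_r^m(t_k+s)+\mathcal K\quad(0\le s<T).\tag{10}$$
Taking closures preserves these inclusions because their right sides are closed.

Fix $N$ and put $\tau:=t_N$. A *run* consists of a history $m\in\mathcal M_N$ and a solution $x$ of (1) on $[0,\tau]$ such that $x(t_k)\in\mathcal S_{(m_0,\dots,m_k)}$ for all $k\le N$. The runs form a compact space under uniform convergence. Write $m(t)$ for the part of $m$ sent by time $t$.

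For a random run, define
$$V_i(t):=\mathbb E\,V_i\big(\text{conditional law of }x(t)\text{ given }m(t)\big).$$
The next lemma combines the volume argument of data-rate theory with the duality between vector fields and perimeter that underlies the continuous max-flow min-cut theorem [19].

**Lemma 4.** There is a constant $c_3$ such that, for every $N$, some random run satisfies
$$\sum_i\int_0^\tau V_i(t)\,dt\le(R-\operatorname{tr}A)\tau+c_3.\tag{11}$$

*Proof.* A *feedback* $v$ assigns a function $v_i^m(t,\cdot)\in\Psi$ to each index $i$, each history $m\in\mathcal M_k$ with $k<N$, and each $t\in[t_k,t_{k+1})$. We require the dependence on $t$ to be measurable and to take finitely many values. The feedbacks form a convex set. For a run $\omega=(m,x)$, put
$$F(v,\omega):=\int_0^\tau\sum_i\partial_iv_i^{m(t)}(t,x(t))\,dt .$$

Fix $v$. For each $m\in\mathcal M_N$, the closed loop $\dot x=Ax+Bv^{m(t)}(t,x)$ has a time-$\tau$ flow $\varphi_m$, which is a diffeomorphism. Let $\mathcal X_m$ be the closed set of initial states in $\mathcal X$ whose closed-loop trajectory forms a run with $m$. Choosing the words one at a time by (10) shows that the sets $\mathcal X_m$ cover $\mathcal X$.

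On $\mathcal X_m$, Liouville's formula gives $\det D\varphi_m=\exp(\tau\operatorname{tr}A+F)$. Moreover, $\varphi_m(\mathcal X_m)$ lies in a translate of $\mathcal K$. Summing over $m$, we obtain
$$\operatorname{vol}(\mathcal X)\exp\Big(\tau\operatorname{tr}A+\min_\omega F(v,\omega)\Big)\le\#\mathcal M_N\operatorname{vol}(\mathcal K).$$
By (2), $\min_\omega F(v,\omega)\le(R-\operatorname{tr}A)\tau+c_3$, where $c_3:=c+\ln(\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal X)$.

The probability laws $\mu$ on runs form a weakly compact convex set. The function $\mathbb E_\mu F(v,\cdot)$ is affine in each argument and continuous in $\mu$. By the minimax theorem [20], a single $\mu$ satisfies
$$\mathbb E_\mu F(v,\cdot)\le(R-\operatorname{tr}A)\tau+c_3\quad\text{for all }v.$$

Finally, take a sequence $\psi_1=0,\psi_2,\dots$ that is dense in $\Psi$ for the $C^1$ norm. Let $v_i^m(t,\cdot)$ maximize $\mathbb E_\mu[\partial_i\psi(x(t))\mathbf 1_{m(t)=m}]$ among $\psi_1,\dots,\psi_l$. As $l\to\infty$, monotone convergence gives (11). ∎

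To compare a random run with a diffusion, we need an $L^2$ form of bounded variation. Three convolutions provide it. The following lemma is the directional form of an inequality of Bobkov, Chistyakov and Götze [21], and is derived from it in Appendix B.

**Lemma 5.** Let $X$ be the sum of three independent bounded random vectors whose laws have finite variations $a_1,a_2,a_3$ along $b_i$. Then every smooth function $g$ satisfies
$$\big(\mathbb E\,\partial_ig(X)\big)^2\le\tfrac12(a_1a_2+a_1a_3+a_2a_3)\,\mathbb E\,g(X)^2 .$$

We can now prove the lower bound in (4).

**Theorem 3.** Under Assumption 1, every scheme with accuracy $\mathcal K$ and rate $R$ satisfies $\Gamma(\mathcal K)\le20R-14\operatorname{tr}A$.

*Proof.* *Step 1: three shifted runs.* Put $H:=\tau/2$ and $w_i:=H^{-1}\int_0^\tau V_i(t)\,dt$ for the random run of Lemma 4. Take three independent copies $(m^l,x^l)$ of that run, and independent times $s_l$ uniform on $[0,H]$. For $t\in[0,H]$, define
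$$X(t):=\sum_{l=1}^3x^l(s_l+t).$$
Then $\dot X=AX+BU$ with $|U|\le3$.

Let $\mathcal F_t$ be generated by the shifts and the current histories $m^l(s_l+t)$. Given $\mathcal F_t$, the three summands are independent. Their conditional variations are independent random variables, each with mean $H^{-1}\int_0^HV_i(s+t)\,ds\le w_i$. Lemma 5 and the Cauchy–Schwarz inequality therefore give
$$\big|\mathbb E\,\partial_ig(X(t))\big|\le\sqrt{3/2}\;w_i\,\big(\mathbb E\,g(X(t))^2\big)^{1/2}\tag{12}$$
for every $\mathcal F_t$-measurable smooth $g$ such that $g$ and $\partial_ig$ are uniformly bounded.

*Step 2: a survival function.* Fix $r\in(0,\infty)^p$, a finite set $\Theta\subset(0,H]$, and $\delta\in(0,1)$. Choose a smooth $\chi:\mathbb R^n\to[\delta,1]$ that equals $1$ on $3\mathcal K$ and equals $\delta$ outside $4\mathcal K$.

For a triple $\mathbf n=(n^1,n^2,n^3)\in\mathcal M_N^3$, put $C_{\mathbf n}(t):=\sum_lx_r^{n^l}(s_l+t)$. Call $\mathbf n$ *compatible at $t$* if it extends the three current histories. For such a triple, (10) gives $X(t)-C_{\mathbf n}(t)\in3\mathcal K$.

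Let $Y^{t,z}$ solve the differential equation in (3) from $z$ at time $t$, and define
$$\Phi_t(z):=\sum_{\mathbf n\text{ compatible at }t}\ \mathbb E_Y\prod_{\theta\in\Theta,\ \theta>t}\chi\big(Y^{t,z}(\theta)-C_{\mathbf n}(\theta)\big),$$
where the expectation is over the diffusion only. The function $\Phi_t$ is $\mathcal F_t$-measurable and is at least $\delta^{\#\Theta}$. Its derivatives in $z$ are uniformly bounded, because $Y^{t,z}$ is affine in $z$.

The true triple is always compatible, so $\Phi_H\ge1$. Each product in $\Phi_0$ is at most $\delta$ unless all its arguments lie in $4\mathcal K$. Hence (G1) gives
$$\Phi_0\le(\#\mathcal M_N)^3\Big(\mathbb P\big(Y(\theta)\in4\mathcal K\text{ for all }\theta\in\Theta\big)+\delta\Big).\tag{13}$$

*Step 3: evolution along $X$.* The function $t\mapsto\ln\Phi_t(X(t))$ can jump only at transmissions and at times in $\Theta$. Its jumps are nonpositive. Indeed, a transmission only removes summands, and the factor removed at a time in $\Theta$ equals one for each triple that is still compatible.

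Between these times, $\Phi$ solves the backward Kolmogorov equation
$$\partial_t\Phi+(Az)^\top\nabla\Phi+\sum_i\frac1{2r_i}\partial_i^2\Phi=0 .$$
With $g_i:=\partial_i\ln\Phi_t$, it follows that
$$\frac d{dt}\ln\Phi_t(X(t))\le\sum_i\Big(3|g_i|-\frac{\partial_ig_i+g_i^2}{2r_i}\Big)(X(t)).$$
Put $\beta_i:=(\mathbb E\,g_i(X(t))^2)^{1/2}$. By (12), the mean of the right side is at most
$$\sum_i\Big(3\beta_i+\frac{\sqrt{3/2}\,w_i\beta_i-\beta_i^2}{2r_i}\Big).\tag{14}$$
If $r_i\ge w_i/\sqrt{24}$, the $i$-th term is at most $6\beta_i-\beta_i^2/(2r_i)\le18r_i$.

Assume this for all $i$. Integrate over $[0,H]$, and use $\Phi_H\ge1$ and (13). Then let $\delta\to0$ and let $\Theta$ increase to a dense set. Together with (2), this gives
$$-\ln\pi_r(H,4\mathcal K)\le6RH+3c+18H\sum_ir_i.\tag{15}$$

*Step 4: the limit.* By (11), along a subsequence of $N\to\infty$ we have $w_i\to\bar w_i$, with
$$0\le\sum_i\bar w_i\le2(R-\operatorname{tr}A).$$
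For fixed $r_i>\bar w_i/\sqrt{24}$, inequality (15) yields $\lambda(r,4\mathcal K)\le6R+18\sum_ir_i$. By Lemma 1,
$$\Gamma(\mathcal K)\le\lambda(16r,\mathcal K)+16\sum_ir_i\le6R+34\sum_ir_i .$$
Let $r_i$ decrease to $\bar w_i/\sqrt{24}$. Since $68/\sqrt{24}<14$, we conclude that $\Gamma(\mathcal K)\le6R+14(R-\operatorname{tr}A)$. ∎

This completes the proof of Theorem 1.

## VI. Computation and comparison

### A. A semidefinite program

For the infinity-norm error used in [1], let $s(\epsilon)$ be the infimum of $\sum_ir_i$ over $P\succeq0$, $y_i\in\mathbb R^n$ and $r_i>0$, subject to
$$\begin{gathered}AP+PA^\top+\sum_i(b_iy_i^\top+y_ib_i^\top)\succeq0,\\ y_iy_i^\top\preceq P,\qquad b_ib_i^\top\preceq r_i^2P,\qquad P_{jj}\le\epsilon^2\quad\text{for all }i,j.\end{gathered}\tag{16}$$
The constraint on $b_i$ holds if and only if $(a_ib_i)(a_ib_i)^\top\preceq P$ for some $a_i\ge1/r_i$. Schur complements therefore turn (16) into a semidefinite program. The following theorem is proved in Appendix C.

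**Theorem 4.** Under Assumption 1, program (16) is feasible for every $\epsilon>0$. With $L:=9\sqrt{\ln\big(6n(1+|A|/s(\epsilon))\big)}$,
$$R^*(\mathcal B_\epsilon)\ge\operatorname{tr}A+\frac{s(\epsilon)}{\sqrt3},\qquad R^*(\mathcal B_{L\epsilon})\le600\big(\operatorname{tr}A+3s(\epsilon)\big).$$

The constraints imply $s(\epsilon)\ge\sum_i|b_i|/\epsilon$. Hence the condition $R^*(\mathcal K)\ge-\operatorname{tr}A$ of Theorem 1 holds whenever $\mathcal K\subseteq\mathcal B_\epsilon$ and $2\sqrt3\,\epsilon\,|\operatorname{tr}A|\le\sum_i|b_i|$.

### B. An isoperimetric formula

Define
$$h(\mathcal K):=\inf\Big\{\sum_iV_i(\nu):\ \nu\text{ is a probability measure on }\mathcal K\Big\}.$$
This is the anisotropic Cheeger constant of $\mathcal K$ with respect to the input zonotope. If $A=0$ and $\nu$ is uniform on a convex cell, the sum is the initial relative rate of volume growth of the reachable set of that cell.

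**Corollary 1.** If $A=0$ and Assumption 1 holds, then $h(\mathcal K)\le R^*(\mathcal K)\le2100\,h(\mathcal K)$.

*Proof.* For the random run of Lemma 4, consider the law of $x(t)-x_r^{m(t)}(t)$ at a uniformly random time. It is supported in $\mathcal K$, and by convexity its variations sum to at most $R+c_3/\tau$. This gives the lower bound.

Conversely, take $\nu$ on $\mathcal K$ with finite variations. Let $X$ be constant in time and equal to the sum of three independent samples from $\nu$. Then (12) holds with $w_i=V_i(\nu)$. Repeat Steps 2 and 3 of the proof of Theorem 3 with a single summand and $C\equiv0$. The term $3\beta_i$ in (14) is now absent, so
$$\lambda(r,4\mathcal K)\le\sum_i\frac{3w_i^2}{16r_i}.$$
Taking $r_i=\sqrt3\,w_i/16$ gives $\Gamma(\mathcal K)\le2\sqrt3\sum_iw_i$. Theorem 1 finishes the proof. ∎

### C. Comparison

Let $A=0$ and $\mathcal K=\mathcal B_\epsilon$, and let $B$ be an $n\times n$ Hadamard matrix. Consider the density $\prod_j\epsilon^{-1}\cos^2(\pi z_j/2\epsilon)$ on $\mathcal K$. Under it, the components of its logarithmic gradient are independent and centered, with variance $\pi^2/\epsilon^2$. Its variation along $b_i$ is therefore at most $\pi|b_i|_2/\epsilon$. Corollary 1 gives
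$$R^*(\mathcal B_\epsilon)\le2100\pi\,n^{3/2}/\epsilon .$$

On the other hand, the set reachable from a point in time $s$ has width $2ns$ in every coordinate. Accuracy $\mathcal B_\epsilon$ thus forces $T\le\epsilon/n$. A scheme that uses at least two levels per coordinate in every packet has rate at least $n^2\ln2/\epsilon$, whatever coordinates it uses. The uniform quantizers of [1] are of this type, and on this family they lose a factor of order at least $\sqrt n$.

## VII. Conclusions

For controllable linear systems with zonotopic inputs, we bounded the minimal rate of guaranteed remote estimation in terms of the escape rate of an associated diffusion. The bounds agree up to absolute constants whenever the minimal rate is at least $-\operatorname{tr}A$. The constants are large and have not been optimized. Three questions remain open: whether fixed-length packets attain the same order, whether the quantizer can be made efficient, and what formula holds for damped plants at rates below $-\operatorname{tr}A$.

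## Appendix

### A. Proof of Lemma 2

(a) For $\ell\in\mathbb R^n$ and $s\le T$, the Cauchy–Schwarz inequality gives
$$\ell^\top\int_0^se^{A(s-t)}Bu(t)\,dt\le\sqrt{\sigma T}\,\big(\operatorname{Var}\ell^\top Y(s)\big)^{1/2}.\tag{17}$$
At $s=T$, this reads $\ell^\top Gh_k\le\sqrt{\sigma T}\,|G\ell|_2$ for all $\ell$. Hence $|h_k|_2^2\le\sigma T$.

Now normalize $\ell$ so that $\max_{z\in\mathcal K}\ell^\top z=1$. By Lemma 1 and $\lambda T\le1$, for $0<s\le T$,
$$e^{-1}\le\mathbb P(|\ell^\top Y(s)|\le1)\le\sqrt{2/\pi}\,\big(\operatorname{Var}\ell^\top Y(s)\big)^{-1/2}.$$
Since $\sigma T\le1$, the right side of (17) is at most $e\sqrt{2/\pi}<2.2$.

(b) Let $q_N(z)$ be the probability that the chain with transition operator $\mathsf P$, started at $z$, lies in $\mathcal S$ at steps $0,\dots,N$. By (G1), $q_N(z)\le q_N(0)$. Hence $q_N(0)$ is submultiplicative, and $q_N(0)^{1/N}$ converges to its infimum, which we call $e^{-\kappa_0}$.

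The paths $s\mapsto Y(t_k+s)-e^{As}Y(t_k)$ on $[0,T]$ are independent copies of $Y$ on $[0,T]$. Suppose that they lie in $\mathcal K$ for $k\le N$, and that $Y$ lies in $\mathcal K$ on $[0,t_{N+1}]$. Then $Y(t_k)\in\mathcal S$ for $k\le N$. By (G2) and Lemma 1, $q_N(0)\ge e^{-2\lambda T(N+1)}$, so $\kappa_0\le\kappa$.

For $0<a<e^{\kappa_0}$, put $F_a:=\sum_{N\ge0}a^Nq_N$. Then
$$F_a=\mathbf 1_{\mathcal S}\,(1+a\mathsf PF_a),\qquad0\le F_a\le F_a(0)<\infty .$$
Since $q_N(0)\ge e^{-\kappa_0N}$, we have $F_a(0)\to\infty$ as $a\uparrow e^{\kappa_0}$. Along a sequence of such $a$, define $\phi:=\limsup F_a/F_a(0)$. This function takes values in $[0,1]$, vanishes outside $\mathcal S$, and equals one at the origin. The reverse Fatou lemma gives $\phi\le e^{\kappa_0}\mathsf P\phi$. ∎

### B. Proof of Lemma 5

Proposition 4.1 of [21] states the following. If three independent real random variables have densities with finite total variations $\alpha_1,\alpha_2,\alpha_3$, then the density $q$ of their sum has Fisher information
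$$\int\frac{(q')^2}q\le\tfrac12(\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3).$$

Mollification does not increase variation, so we may assume that the three vectors have smooth compactly supported densities. Write the $l$-th vector as $y_l+\theta_lb_i$ with $y_l\perp b_i$. Let $\alpha_l$ be the total variation of the density of $\theta_l$ given $y_l$. The $\alpha_l$ are independent, and $\mathbb E\alpha_l=a_l$ by Fubini's theorem.

Condition on $y=(y_1,y_2,y_3)$ and integrate by parts. The quoted bound gives
$$\big|\mathbb E[\partial_ig(X)\mid y]\big|\le\Big(\tfrac12\sum_{l<l'}\alpha_l\alpha_{l'}\Big)^{1/2}\,\mathbb E[g(X)^2\mid y]^{1/2}.$$
Taking expectations and applying the Cauchy–Schwarz inequality proves the lemma. ∎

### C. Proof of Theorem 4

*Lower bound.* Take a scheme with accuracy $\mathcal B_\epsilon$ and rate $R$, and the random run of Lemma 4. Let $u(t)$ be the admissible input of least Euclidean norm that generates the run. Define
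$$e(t):=x(t)-\mathbb E[x(t)\mid m(t)],\qquad P(t):=\mathbb E\,ee^\top,\qquad y_i(t):=\mathbb E\,u_ie .$$
Then $P_{jj}(t)\le\epsilon^2$ by (10), and $y_iy_i^\top\preceq P(t)$ by the Cauchy–Schwarz inequality.

Between transmissions, $\dot P$ equals the first matrix in (16). At transmissions, $P$ decreases in the semidefinite order. The time averages $\bar P,\bar y_i$ over $[0,\tau]$ therefore satisfy the first constraint of (16) up to $O(1/\tau)$. They also satisfy $\bar y_i\bar y_i^\top\preceq\bar P$ and $\bar P_{jj}\le\epsilon^2$.

Let $\nu$ be the law of $e(t)$ at a uniformly random time. Its second moment is $\bar P$, and
$$V_i(\nu)\le\bar V_i:=\tau^{-1}\int_0^\tau V_i(t)\,dt.$$
Let $\vartheta(z):=(3z-z^3)/2$ on $[-1,1]$, extended by $\pm1$, so that $\vartheta'(z)\ge\frac32(1-z^2)$ everywhere. Since $\nu$ has compact support, $\pm\vartheta(\ell^\top z/a)$ can be used as a test function for $V_i(\nu)$. If $a>0$ and $a^2\ge3\ell^\top\bar P\ell$, this gives $\bar V_i\ge|\ell^\top b_i|/a$. Hence
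$$b_ib_i^\top\preceq3\bar V_i^2\,\bar P .$$

As $N\to\infty$, any limit point of $(\bar P,\bar y_i,\sqrt3\,\bar V_i)$ is feasible for (16). By (11), its cost is at most $\sqrt3(R-\operatorname{tr}A)$.

*Upper bound.* Take a feasible point and put $\sigma:=\sum_ir_i$. If $P\ell=0$, then $b_i^\top\ell=y_i^\top\ell=0$. The first matrix in (16) is positive semidefinite and its quadratic form vanishes at $\ell$, so it annihilates $\ell$. Thus $PA^\top\ell=0$. The kernel of $P$ is therefore $A^\top$-invariant and orthogonal to every $b_i$, and controllability gives $P\succ0$.

Define
$$Q:=\sum_i\frac{b_ib_i^\top}{r_i},\qquad Q':=Q+\sum_ir_iy_iy_i^\top,\qquad M:=P^{-1}(AP+PA^\top+Q')P^{-1}.$$
The constraints give $Q\preceq\sigma P$ and $M\succeq0$, as well as
$$\alpha:=\tfrac12\operatorname{tr}(MP)\le\operatorname{tr}A+\sigma.$$

Let $Z$ be the diffusion with drift $AZ$, noise covariance $Q'$ and initial law $N(0,P)$. Denote its Fokker–Planck operator by $\mathcal L^*$ and the density of $N(0,P)$ by $f$. Differentiation gives
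$$\mathcal L^*f-\tfrac12(z^\top Mz)f=-\alpha f .$$
By the Feynman–Kac formula, the weight $\Xi_t:=\exp(-\frac12\int_0^tZ^\top MZ\,ds)\le1$ has mean $e^{-\alpha t}$. Under the law reweighted by $\Xi_t$, the vector $Z(t)$ has law $N(0,P)$.

Reweighting a centered Gaussian law by the exponential of a nonpositive quadratic form keeps it centered Gaussian and decreases its covariance. Thus, under the law reweighted by $\Xi_H$, every $Z(t)$ with $t\le H$ has covariance at most $P$.

Put
$$\Delta:=\frac1{\sigma+|A|},\qquad\delta:=\frac{\sigma\Delta}{6n},\qquad L_0:=\sqrt{2\ln(1/\delta)},\qquad H:=N\Delta .$$
Apply (G2) and the Gaussian tail bound under the reweighted law. Since $\Xi_H\le1$, we obtain
$$\mathbb P\big(|Z(k\Delta)|\le L_0\epsilon\text{ for all }k<N\big)\ge e^{-\alpha H}(1-\delta)^{nN}.$$
In law, $Z$ is $Y$ plus an independent process. By (G1), the same bound holds for $Y$.

Each coordinate of the noise $\sum_ir_i^{-1/2}b_iW_i$ has variance at most $\epsilon^2$ over an interval of length $\Delta$. By the reflection principle, it moves by more than $L_0\epsilon$ from its initial value within that interval with probability at most $2\delta$.

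If there is no such movement and $|Y(k\Delta)|\le L_0\epsilon$ for all $k<N$, Gronwall's inequality gives $|Y|\le2eL_0\epsilon$ on $[0,H]$. Since $\sigma\ge s(\epsilon)$, we have $2eL_0\le L$. By (G2),
$$\lambda(r,\mathcal B_{L\epsilon})\le\alpha-\frac n\Delta\ln\big((1-\delta)(1-2\delta)\big)\le\alpha+\frac{6n\delta}\Delta\le\operatorname{tr}A+2\sigma .$$
Hence $\Gamma(\mathcal B_{L\epsilon})\le\operatorname{tr}A+3\sigma$. Let $\sigma$ decrease to $s(\epsilon)$ and apply Theorem 1. ∎
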